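# EFFICIENT ESTIMATION IN A MIXTURE MODEL WITH A DIRECT SAMPLE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Bhanja and Ghosh showed that, when the mixing distribution is also sampled directly, the root of a split-sample estimating equation is uniformly asymptotically normal with the efficient variance. We give a short, self-contained proof in which an explicit bound replaces their compactness argument. We assume a compact mixing space, a positive smooth density, two of their three integrability conditions, a uniformly $\sqrt n$-consistent starting estimate, and stated conditions on the ordinary score which stand in for their assumption (D1).

*AMS subject classification.* 62G05, 62G20.

*Key words and phrases.* Mixture models, optimal kernel, sample splitting, uniform asymptotic normality.

## 1. Mixture models with a direct sample from $G$

Suppose a sample from a mixture with parameters $(\theta,G)$ comes with an independent sample from $G$. How much machinery does efficient estimation of $\theta$ then require? The problem is due to Hasminskii and Ibragimov (1983, § 3). Bhanja and Ghosh (1992), henceforth BG, gave a second solution in their Theorem 6.5, which is the result we reprove. The companion problem of estimating $G$ when $\theta$ is known is treated by Bickel and Ritov (1993) and van der Vaart (1994).

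BG obtain a smooth optimal kernel from the Arzelà–Ascoli theorem and the Fredholm alternative. They then adapt a general lemma on estimating equations, with six groups of conditions, from an earlier part of their work. We solve the integral equation in $L_2(G)$, where the Riesz representation theorem suffices, and substitute the solution back into the equation. This bounds the inverse operator in the supremum norm, uniformly in $(\theta,G)$, and smoothness follows from one identity. The estimating equation is then linearised by direct moment calculations. Avoiding compactness also closes a gap, since the operator used by BG is not compact unless it is zero (see the Appendix).

The estimate, the integral equation and the non-negativity of its operator are taken from BG. Sample splitting with an exactly unbiased kernel goes back to Bickel (1982) and Schick (1986). Back-substitution and identity (1.6) are classical devices for equations of the second kind (Kress, 1999). The mean calculation (1.10) is also standard (see, e.g., Franssen, Nguyen and van der Vaart, 2024, § 3.1). Our contribution is to show that these devices are enough.

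One limitation should be stated at the outset. BG take assumption (D1) and several definitions from their Parts I and II, which we have not been able to consult. We therefore state every definition and hypothesis in full. Remark 1.1 says which part of the comparison with (D1) is unchecked.

***Model.*** Let $\Theta\subset\mathbf R$ be open and bounded, $S_2$ a compact metric space, and $\mathcal G$ the set of probability measures on $S_2$ with the weak topology. Thus $\bar\Theta\times\mathcal G$ is compact and metrizable. For $(\theta,y)\in\bar\Theta\times S_2$, let $f(\cdot,\theta,y)$ be a probability density with respect to a $\sigma$-finite measure $\mu$ on $S_1$. For $\tau=(\theta,G)$, put
$$f_\tau(x):=\int f(x,\theta,y)\,dG(y).$$
Fix $p,q\ge1$ and let $\lambda:=q/p$. We observe i.i.d. vectors $Z_i=(X_{i1},\dots,X_{ip},Y_{i1},\dots,Y_{iq})$, $i\le n$, with independent components. Under $P_\tau$, each $X_{ij}$ has density $f_\tau$ and each $Y_{ik}$ has law $G$.

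***Notation.*** A prime denotes $\partial/\partial\theta$. A function is *smooth* if it and its $\theta$-derivative are jointly continuous in all arguments, up to the boundary of $\Theta$. We write $\|\cdot\|$ for the supremum norm on $C(S_2)$, and $\langle\cdot,\cdot\rangle_G$, $\|\cdot\|_G$ for the inner product and norm of $L_2(G)$.

A family of functions on $S_1$ is *uniformly integrable* (u.i.) if, for each $\epsilon>0$, there is an integrable $g$ with $\int(|h|-g)^+d\mu<\epsilon$ for all members $h$. Sums, averages and domination preserve this property. Along a pointwise convergent sequence from a u.i. family, the integrals converge (Vitali's theorem).

Keeping the label used by BG, we assume

**(E2)** (a) For each $x$, $f(x,\cdot,\cdot)$ is positive and smooth.

(b) The following two families, indexed by $(y,z,\tau)$, are u.i.:
$$\frac{f(\cdot,\theta,y)f(\cdot,\theta,z)}{f_\tau},\qquad \frac{f(\cdot,\theta,y)\,|f'(\cdot,\theta,z)|}{f_\tau}.$$

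Define
$$s_\tau:=\frac{f'_\tau}{f_\tau},\qquad m_\tau:=\frac{\int|f'(\cdot,\theta,z)|\,dG(z)}{f_\tau},\qquad A_\tau u:=\frac{\int u(z)f(\cdot,\theta,z)\,dG(z)}{f_\tau},$$
$$\eta_\tau(y):=\int s_\tau\, f(\cdot,\theta,y)\,d\mu,\qquad B_\tau u(y):=\int (A_\tau u)\,f(\cdot,\theta,y)\,d\mu=\int K_\tau(y,z)u(z)\,dG(z),$$
where $K_\tau(y,z)$ is the $\mu$-integral of the first function in (E2)(b). For fixed $x$, the functions $s_\tau(x)$, $m_\tau(x)$, $A_\tau u(x)$ and $(A_\tau u)'(x)$ are continuous in $\tau$ and $u\in C(S_2)$ jointly. By the quotient rule,
$$|s_\tau|\le m_\tau,\qquad |A_\tau u|\le\|u\|,\qquad |(A_\tau u)'|\le2\|u\|\,m_\tau.\tag{1.1}$$

Two consequences of (E2) will be used.

(1) The families $f(\cdot,\theta,y)$, $|f'(\cdot,\theta,y)|$ and $m_\tau f(\cdot,\theta,y)$ are u.i., being $G$-averages of those in (E2)(b).

(2) By Vitali's theorem, $K$ is continuous, and so $0\le K\le M$ for a constant $M$. By (1), (1.1) and the theorems of Vitali and Fubini, we may differentiate $\int f\,d\mu$ and $B_\tau u(y)$ under the integral sign. Hence $\int f'_\tau\,d\mu=0$, and $B_\tau u(y)$ is smooth in $(y,\tau,u)$. We denote its derivative by $B'_\tau u(y)$.

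Our conditions on the ordinary score are as follows.

**(D)** (a) $0<\int s_\tau^2f_\tau\,d\mu<\infty$ for all $\tau$.

(b) $\eta_\tau(y)$ is smooth.

Further, each point of $\Theta\times\mathcal G$ has a neighbourhood $V$ such that

(c) the family $\{s_\sigma^2f_\tau:\sigma,\tau\in V\}$ is u.i., and

(d) $|s_{\theta_1,G}-s_{\theta_2,G}|\le|\theta_1-\theta_2|\,L$ for $(\theta_1,G),(\theta_2,G)\in V$, where $L$ is a function on $S_1$ with $\sup_{\tau\in V}\int Lf_\tau\,d\mu<\infty$.

***Definition 1.1.*** Let $N_\tau$ be the space of functions $\sum_jA_\tau v(x_j)+\sum_kv(y_k)$ with $v\in L_2(G)$ and $\int v\,dG=0$. The *optimal kernel* is the projection of $\sum_js_\tau(x_j)$ on $N_\tau^\perp$ in $L_2(P_\tau)$. Its second moment is the *information* $I(\tau)$, written $I^{III}$ in BG.

The first lemma takes the place of the compactness argument.

**Lemma 1.1.** *Assume (E2). For every $\tau$, the operator $\lambda+B_\tau$ on $C(S_2)$ has an inverse $R_\tau$, and*
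$$\|R_\tau g\|\le(\lambda^{-1}+M\lambda^{-2})\,\|g\|.\tag{1.2}$$

*Proof.* By (2), $B_\tau$ maps $L_2(G)$ into $C(S_2)$, with $\|B_\tau v\|\le M\|v\|_G$. By Fubini's theorem,
$$\langle(\lambda+B_\tau)v,w\rangle_G=\lambda\langle v,w\rangle_G+\int(A_\tau v)(A_\tau w)f_\tau\,d\mu.$$
This is an inner product on $L_2(G)$ whose squared norm lies between $\lambda\|v\|_G^2$ and $(\lambda+M)\|v\|_G^2$. Given $g\in C(S_2)$, the Riesz representation theorem therefore yields a unique $v\in L_2(G)$ with $\lambda v+B_\tau v=g$ a.e. $[G]$. Pairing this equation with $v$ gives $\lambda\|v\|_G\le\|g\|$. Now set
$$u(y):=\lambda^{-1}\{g(y)-B_\tau v(y)\}\quad\text{for every }y\in S_2.\tag{1.3}$$
Then $u$ is continuous and obeys the bound (1.2). Since $u=v$ a.e. $[G]$, we have $B_\tau u=B_\tau v$, so $\lambda u+B_\tau u=g$ everywhere. Any continuous solution equals $v$ a.e. $[G]$, and hence is given by (1.3). ∎

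Now define
$$\phi_\tau:=-R_\tau\eta_\tau,\qquad\psi_\tau:=s_\tau+A_\tau\phi_\tau,\qquad Q_\tau:=\sum_{j=1}^p\psi_\tau(x_j)+\sum_{k=1}^q\phi_\tau(y_k).\tag{1.4}$$

**Lemma 1.2.** *Assume (E2) and (D)(a), (b). Then*

*(a) $\phi_\tau(y)$ is smooth;*

*(b) $\phi_\tau$ is the only element of $C(S_2)$ for which the corresponding $Q_\tau$ satisfies*
$$E_{\theta,H}\,Q_{\theta,G}=0\quad\text{for all }H\in\mathcal G;\tag{1.5}$$

*(c) $\int\phi_\tau\,dG=\int\psi_\tau f_\tau\,d\mu=0$, $Q_\tau$ is the optimal kernel, and $I(\tau)=p\int\psi_\tau s_\tau f_\tau\,d\mu>0$.*

*Proof.* (a) Applying $\lambda+B_\sigma$ to both sides verifies the identity
$$R_\sigma h-R_\tau g=R_\sigma\{h-g-(B_\sigma-B_\tau)R_\tau g\}.\tag{1.6}$$
As $(\sigma,h)\to(\tau,g)$, the expression in braces tends to zero uniformly on the compact space $S_2$, by (2). So (1.2) shows that $R_\tau g$ is jointly continuous in $(\tau,g)$. In particular $\phi$ is continuous.

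Next take $\sigma=(\theta+\epsilon,G)$, $h=-\eta_\sigma$ and $g=-\eta_\tau$ in (1.6). Dividing by $\epsilon$ and letting $\epsilon\to0$, we get
$$\phi'_\tau=-R_\tau(\eta'_\tau+B'_\tau\phi_\tau),$$
which is again continuous.

(b) Written out, the equation $(\lambda+B_\tau)\phi_\tau=-\eta_\tau$ reads
$$p\int\psi_\tau\,f(\cdot,\theta,y)\,d\mu+q\,\phi_\tau(y)=0\quad\text{for all }y\in S_2.\tag{1.7}$$
This is (1.5) for point masses $H$, and integration in $y$ gives (1.5) in general. Uniqueness follows from Lemma 1.1.

(c) Since $\int f_\tau'\,d\mu=0$, we have $\int\psi_\tau f_\tau\,d\mu=\int\phi_\tau\,dG$. By (1.5) with $H=G$, both vanish. Hence $Q_\tau-\sum_js_\tau(x_j)\in N_\tau$. Multiplying (1.7) by $v(y)$ and integrating with respect to $G$ gives
$$p\int\psi_\tau(A_\tau v)f_\tau\,d\mu+q\int\phi_\tau v\,dG=0,$$
that is, $Q_\tau\perp N_\tau$. So $Q_\tau$ is the optimal kernel, and
$$I(\tau)=p\int\psi_\tau s_\tau f_\tau\,d\mu=p\int\psi_\tau^2f_\tau\,d\mu+q\|\phi_\tau\|_G^2.$$
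If this were zero, then $\phi_\tau=0$ a.e. $[G]$ and $s_\tau=\psi_\tau=0$ a.e. $[\mu]$, contrary to (D)(a). ∎

Relation (1.5) is relation (6.6) of BG, so $\phi$ is their function $\tilde\phi$.

We turn to the estimate. Let $\hat G^O$ and $\hat G^E$ be the empirical distributions of the $Y_{ik}$ with $i$ odd and $i$ even. Put $\hat G_i:=\hat G^E$ for odd $i$ and $\hat G_i:=\hat G^O$ for even $i$, so that $\hat G_i$ is independent of $Z_i$. Equation (6.7) of BG is
$$\sum_{i=1}^nQ_{\theta,\hat G_i}(Z_i)=0.\tag{1.8}$$

***Definition 1.2.*** Here all suprema are over $\tau\in\Theta_0\times\mathcal G$, and each requirement is imposed for every compact $\Theta_0\subset\Theta$. An estimate $T_n$ is *uniformly $\sqrt n$-consistent* if
$$\lim_{a\to\infty}\limsup_{n}\sup_\tau P_\tau(\sqrt n\,|T_n-\theta|>a)=0.$$
It is a *uniformly $\sqrt n$-consistent solution* if also $\sup_\tau P_\tau(T_n\text{ does not solve (1.8)})\to0$. It is *uniformly asymptotically normal* (UAN) with asymptotic variance $1/I$ if
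$$\sup_\tau\ \sup_{z\in\mathbf R}\big|P_\tau\big(\sqrt{nI(\tau)}\,(T_n-\theta)\le z\big)-\Phi(z)\big|\to0.$$

Our last assumption is

**(E1)** A uniformly $\sqrt n$-consistent estimate $U_n$ is available.

The left side of (1.8) is continuous on $\bar\Theta$. Let $T_n$ be its root nearest to $U_n$, the smaller one in case of a tie, and let $T_n=U_n$ if there is no root.

Since $\Theta_0\times\mathcal G$ is compact, a subsequence argument shows that the properties in Definition 1.2 need only be checked along convergent sequences. So fix
$$\tau_n=(\theta_n,G_n)\to\tau_0=(\theta_0,G_0)\in\Theta\times\mathcal G.$$
Unmarked probabilities and expectations now refer to $P_{\tau_n}$. Let $V$ be the neighbourhood of $\tau_0$ given by (D), and put $I_0:=I(\tau_0)$ and
$$W_n:=\frac1{\sqrt n}\sum_{i=1}^nQ_{\tau_n}(Z_i),\qquad\Psi_n(t):=\frac1{\sqrt n}\sum_{i=1}^nQ_{\theta_n+t/\sqrt n,\,\hat G_i}(Z_i).$$

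(3) Since $\psi-s$ is bounded, (1) and (D)(c) show that $\{(s_\sigma^2+\psi_\sigma^2)f_\tau:\sigma,\tau\in V\}$ is u.i. So in the integral against $f_\tau$ of a product of two factors, each an $s$ or a $\psi$, we may pass to the limit as all the subscripts tend to $\tau_0$. In particular $I(\tau_n)\to I_0$. Likewise
$$\int_{\{|\psi_{\tau_n}|>\epsilon\sqrt n\}}\psi_{\tau_n}^2f_{\tau_n}\,d\mu\to0\quad\text{for each }\epsilon>0.$$
As $\phi$ is bounded, Lindeberg's theorem gives $W_n\Rightarrow\mathcal N(0,I_0)$.

**Lemma 1.3.** *Assume (E2) and (D). For every $c>0$,*
$$\sup_{|t|\le c}|\Psi_n(t)-W_n+tI_0|\to0\quad\text{in probability.}\tag{1.9}$$

*Proof. Step 1: fixed $t$.* Let $H_n\to G_0$ be non-random. Put $\theta_n^*:=\theta_n+t/\sqrt n$, $\sigma_n:=(\theta_n^*,H_n)$ and $\Delta_n:=Q_{\sigma_n}-Q_{\tau_n}$. By (3) and the continuity of $\phi$, $E\Delta_n^2\to0$.

By (1.5), $Q_{\tau_n}$ has mean zero under $(\theta_n,G_n)$, and $Q_{\sigma_n}$ has mean zero under $(\theta_n^*,G_n)$. The $Y$'s have the same law in the two cases. Hence, by (3) and Lemma 1.2(c),
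$$\begin{aligned}\sqrt n\,E\Delta_n&=p\sqrt n\int\psi_{\sigma_n}(f_{\theta_n,G_n}-f_{\theta_n^*,G_n})\,d\mu\\&=-p\sqrt n\int_{\theta_n}^{\theta_n^*}\!\!\int\psi_{\sigma_n}s_{\theta,G_n}f_{\theta,G_n}\,d\mu\,d\theta\ \longrightarrow\ -tI_0.\end{aligned}\tag{1.10}$$
Chebyshev's inequality now shows that, for each $\epsilon>0$,
$$\pi_n(H_n):=P\Big(\Big|n^{-1/2}\sum_{i\text{ odd}}\Delta_n(Z_i)+tI_0/2\Big|>\epsilon\Big)\to0.$$
This holds for every sequence $H_n\to G_0$. Also $\hat G^E\to G_0$ in probability, because $\int u\,d\hat G^E$ has mean $\int u\,dG_n$ and variance $O(1/n)$ for each $u\in C(S_2)$. Therefore $E\pi_n(\hat G^E)\to0$. Since $\hat G^E$ is independent of the odd observations, the convergence of the odd sum thus holds with $\hat G^E$ in place of $H_n$. The even sum is treated in the same way. Adding the two gives $\Psi_n(t)-W_n\to-tI_0$ in probability.

*Step 2: oscillation.* Let $J_n:=[\theta_n-c/\sqrt n,\ \theta_n+c/\sqrt n]$ and
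$$D_n:=\Big\{x:\int_{J_n}|s_{\theta,G_n}(x)|\,d\theta>1\Big\}.$$
Outside $D_n$ we have $f_{\tau_n}\le e\,f_{\theta,G_n}$ for all $\theta\in J_n$, since $s=(\log f)'$.

For fixed $x$, both $s_\tau(x)$ and $m_\tau(x)$ are bounded in $\tau$. This has two consequences. First, $1_{D_n}\to0$ pointwise, so the Cauchy–Schwarz inequality and (D)(c) give
$$nP(X_{11}\in D_n)\le4c^2\sup_{\theta\in J_n}\int_{D_n}s_{\theta,G_n}^2f_{\tau_n}\,d\mu\to0.$$
Secondly, by (1) and Vitali's theorem,
$$\rho(r):=\sup_{\tau,y}\int(m_\tau-r)^+f(\cdot,\theta,y)\,d\mu\to0\quad\text{as }r\to\infty.$$

With probability tending to one, therefore, no $X_{ij}$ lies in $D_n$ and $J_n\times\{\hat G^O,\hat G^E\}\subset V$. Let $C$ denote constants not depending on $n$, $r$ or $\delta$. By (1.1) and Lemma 1.2(a), for any $r\ge1$,
$$|\phi_\tau'|\le C,\qquad|(A_\tau\phi_\tau)'|\le\|\phi'_\tau\|+2\|\phi_\tau\|m_\tau\le C\{r+(m_\tau-r)^+\}.$$
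Combine these bounds with (D)(d). On the event just described, the supremum of $|\Psi_n(t_1)-\Psi_n(t_2)|$ over $t_1,t_2\in[-c,c]$ with $|t_1-t_2|\le\delta$ is at most
$$\frac{C\delta}n\sum_{i,j}\{L(X_{ij})+r\}+\frac C{\sqrt n}\sum_{i,j}1\{X_{ij}\notin D_n\}\int_{J_n}\big(m_{\theta,\hat G_i}(X_{ij})-r\big)^+d\theta.$$
This expression has expectation at most $C\{\delta r+\rho(r)\}$. For the second sum, condition on $\hat G_i$ and use the inequality $f_{\tau_n}\le e\int f(\cdot,\theta,y)\,dG_n(y)$ outside $D_n$.

Choosing $r$ large and then $\delta$ small makes the expectation as small as we please. Markov's inequality, together with Step 1 at the points of a finite $\delta$-grid in $[-c,c]$, proves (1.9). ∎

**Theorem 1.4.** *Assume (E1), (E2) and (D). Then $T_n$ is a uniformly $\sqrt n$-consistent solution of (1.8). Every such solution, and $T_n$ in particular, is UAN with asymptotic variance $1/I$.*

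*Proof.* Let $\epsilon>0$. By (E1), (3) and Lemma 1.3, there is $a>0$ such that, for all large $n$, with probability at least $1-\epsilon$,
$$\sqrt n\,|U_n-\theta_n|\le a\quad\text{and}\quad\Psi_n(-a)>0>\Psi_n(a).$$
On this event (1.8) has a root within $2a/\sqrt n$ of $U_n$. So $T_n$ is a root and $\sqrt n\,|T_n-\theta_n|\le3a$. This proves the first assertion.

Now let $T_n^*$ be any uniformly $\sqrt n$-consistent solution. Then $t_n:=\sqrt n\,(T^*_n-\theta_n)$ is bounded in probability, and $\Psi_n(t_n)=0$ with probability tending to one. By (1.9),
$$t_n=W_n/I_0+o_P(1).$$
By (3), $\sqrt{I(\tau_n)}\,t_n\Rightarrow\mathcal N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous. ∎

***Remark 1.1.*** The hypotheses compare with those of Theorem 6.5 of BG as follows.

Assumption (E1) is theirs. Our (E2) is theirs with the third family omitted, and with $f>0$ made explicit so that the quotients are defined. Conditions (D)(a) and (b) are consequences of (D1), recorded in their observations (10) and (12). So Lemmas 1.1 and 1.2 use only conditions printed in BG.

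Conditions (D)(c) and (d) are local second-moment and Lipschitz conditions, of the kind used for roots of a likelihood equation even when $G$ is known. They involve neither $\phi$ nor the operators. They are weaker than the corresponding clauses of (D1) as we recall them, but we have not verified this against the text of (D1).

The second assertion of the theorem makes the precise rule for selecting a root immaterial. For example, confining the search to $|\theta-U_n|\le r_n$, with $\sqrt n\,r_n\to\infty$, changes $T_n$ only with uniformly vanishing probability.

***Remark 1.2.*** Conditions (D)(b)–(d) have a simple sufficient condition. Suppose that $f'(x,\cdot,\cdot)$ is smooth for each $x$ and that, for some function $w\ge1$ on $S_1$,
$$|f'|\le wf,\qquad|f''|\le w^2f,\qquad\int w^2\sup_{\theta,y}f(\cdot,\theta,y)\,d\mu<\infty.$$
Then $|s_\tau|\le w$ and $|s_\tau'|\le2w^2$. These bounds give (c) and (d) at once, and (b) by dominated convergence.

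This applies to the two kinds of example in Remark 6.4 of BG. In their Case I, where $S_1$ is compact, take $w$ constant. For an exponential family with sufficient statistic $T$, take $w=C(1+|T|)$. Here the natural parameter and its first two $\theta$-derivatives are to be continuous on $\bar\Theta\times S_2$, with the parameter in the interior of the natural parameter space.

***Remark 1.3.*** When $G$ is an empirical distribution, the function $v$ in Lemma 1.1 solves a finite linear system. Formula (1.3) is then Nyström's interpolation formula, and gives $\phi_\tau$ exactly at the observations in the other half of the sample. The limiting procedure in Remark 6.5 of BG is therefore unnecessary.

## Appendix

*On the compactness assertion in Lemma 6.3(b) of BG.* Nothing above depends on this Appendix.

BG let $B$ act on the space of smooth functions $u(y,\theta,G)$ with $\int u\,dG=0$, by $(Bu)(\cdot,\tau)=B_\tau u(\cdot,\tau)$. The norm is $\sup|u|+\sup|u'|$. Suppose $Bu(y_0,\theta_0,G_0)\ne0$ for some $u$. Then $\mathcal G$ is convex and not a single point, so there are distinct $G_k\ne G_0$ converging to $G_0$. Choose continuous functions $\chi_k:\mathcal G\to[0,1]$ with $\chi_k(G_k)=1$ and $\chi_k(G_l)=0$ for $l\ne k$.

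The sequence $\chi_ku$ is bounded in this space, and $B(\chi_ku)=\chi_kBu$. For $l\ne k$,
$$\sup|B(\chi_ku)-B(\chi_lu)|\ge|Bu(y_0,\theta_0,G_k)|\to|Bu(y_0,\theta_0,G_0)|>0.$$
So no subsequence of $B(\chi_ku)$ converges, and $B$ is not compact. In Appendix D of BG, the $\delta$ of the equicontinuity argument depends on the function to which $B$ is applied. The smooth solution they sought from compactness does exist, by Lemma 1.2.
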